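# The Worst-Case Trade-off between Accurate and Backtestable Capacity Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a retailer whose $N$ products share storage and inbound capacity over $T$ periods and are steered by a coordinator that posts capacity prices. Eisenach et al. (2024) propose a coordinator that imitates dual prices, and show that it can be backtested if no single product moves the orders by more than a constant $c_a$. We ask (1) how small $c_a$ can be for a coordinator that always clears capacity to within a small tolerance $\epsilon$, and (2) how well such a coordinator can be backtested. We answer both in the worst case over instances and demand laws, for independent products with zero lead times and base-stock levels that are nonincreasing and Lipschitz in the current prices. Our bounds match up to absolute constants and a constant rescaling of $\epsilon$. First, the best achievable $c_a$ is $\Theta(1/\epsilon)^{(T-1)/2}$ for large $N$, and $\Theta(N^{1-2^{1-T}})$ under exact clearing. Second, the best achievable backtest error is a discounted sum of the iterates of $x\mapsto x/\sqrt{\max(x,\epsilon)}$, started at $N^{-1/2}$. The lower bound applies to every $\epsilon$-accurate coordinator, even on a constant capacity curve. Finally, under exact clearing no estimator based on one history improves this rate, and a small undiscounted error per period requires a number of products that is doubly exponential in $T$.

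## 1 Introduction

Large retailers manage shared resources by pricing them. A coordinator posts prices for storage and inbound capacity, and each product's buying policy responds. Before such a system is deployed, it is backtested on the one history the retailer has observed. Without capacity constraints, the backtest averages $N$ independent rewards and has error $O(N^{-1/2})$ per period. A coordinator makes those rewards dependent.

Eisenach et al. (2024) introduce a neural coordinator that is meant to reproduce the output of a dual cost search. They also prove a backtest error bound of order $c_aT^2/\sqrt N$. The bound assumes *single-product robustness*: changing one product's data changes the vector of orders by at most $c_a$ in $\ell_1$. The motivation is that one product displaces $O(1)$ capacity, so an $O(1)$ change in orders should compensate.

We determine how far these two goals, accurate prices and a reliable backtest, can be achieved together. We work with two resources, zero lead times, independent products and Lipschitz base-stock policies that respond to the current prices. A coordinator is *$\epsilon$-accurate* if its per-product error in feasibility and complementary slackness is at most $\epsilon$ on every history. The worst-case answer is governed by the map

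$$\phi_\epsilon(x):=\frac{x}{\sqrt{\max(x,\epsilon)}},\qquad \phi_\epsilon(0):=0. \tag{1}$$

The statements below are for small $\epsilon$, up to absolute constants and a constant rescaling of $\epsilon$.

First, the smallest robustness constant that an $\epsilon$-accurate coordinator can guarantee is $N\phi_\epsilon^{T-1}(1/N)$, where the superscript denotes iteration (Theorem 1). Under exact clearing, one product can force a change of order $\sqrt N$ in the next period's orders. After $T$ periods, the change can be of order $N^{1-2^{1-T}}$. The second resource is essential in this model: with one resource, exact clearing gives $c_a\le 8T$ (Appendix A).

Second, for a discount factor $\gamma\in[1/2,1]$, the smallest backtest error that can be guaranteed is

$$\Psi(\epsilon):=\sum_{t=1}^T\gamma^t\,\phi_\epsilon^{t-1}(N^{-1/2}) \tag{2}$$

(Theorem 2). The lower bound allows arbitrary dependence on the history and arbitrary randomization. It therefore cannot be avoided by a different architecture or a sharper concentration argument. A quadratically regularized dual price attains the upper bound.

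Finally, under exact clearing the rate is $\Psi(0)=\sum_t\gamma^tN^{-2^{-t}}$, and it is optimal among all estimators that use one history (Theorem 3). When $\gamma=1$, a small error per period requires $2^{2^{\Theta(T)}}$ products.

The lower bounds use two groups of products whose resource weights differ by $\theta$. An inbound shortage of order $\theta^2$ changes which constraint binds, and this defers orders of size $\theta$. The deferred orders become the next period's shortage. An approximate coordinator can ignore small shortages in some states, but we show that it must then react more sharply in others.

## 2 Background and Related Work

#### Inventory Control and Backtesting

Madeka et al. (2022) and Sinclair et al. (2023) use exogenous inputs to evaluate policies on historical data. Xie et al. (2024) prove generalization bounds for classical inventory policies. Qin et al. (2026) prove lower bounds for learning and valuing a single product's policy that are cubic in the horizon. These results do not address dependence between products created by a common price.

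#### Coordination Mechanisms

Our model and the robustness assumption come from Eisenach et al. (2024, Assumption 1 and Theorem 1). Their theorem is conditional on $c_a$, and our results do not contradict it. Wang et al. (2026) develop learned coordinators that condition on summaries of the population. Hsu et al. (2016) study how clearing prices generalize across sampled populations in static markets.

#### Mean-Field and Weakly Coupled Systems

The closest lower bounds we know are those of Yardim et al. (2024). They construct Lipschitz mean-field games that amplify an $N^{-1/2}$ fluctuation geometrically. Their finite-horizon approximation then needs $\Omega(2^T)$ agents, and their discounted lower bound on exploitability is a negative power of $N$.

We borrow the idea of amplifying a sampling fluctuation. In their examples the expansion is built into the transition kernel. Here each product's dynamics are nonexpansive, and the expansion is forced on every accurate coordinator. Under exact clearing, our population requirement is doubly exponential and our discounted error is a negative power of $\log N$.

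Wu et al. (2026) give polynomial sample bounds for weakly coupled MDPs. They use a generative model, mixing assumptions and specific reference policies.

#### Sensitivity of Optimization

It is classical that a projection is $1/2$-Hölder as a function of the convex set (Attouch and Wets, 1993). Our construction makes this square root compound from period to period. Fleming and Yoshida (2024) prove sensitivity lower bounds for approximation algorithms on static combinatorial problems. Our upper bounds use quadratic dual smoothing (Nesterov, 2005) and the usual coupling with independent particles (Sznitman, 1991).

#### Mathematical notation

We write $|\cdot|$ for the Euclidean norm, $x_+=\max(x,0)$, $x_-=(-x)_+$, and $\mathrm{TV}$ for total variation distance. Logarithms are natural unless marked. The letter $c$ denotes a positive absolute constant that may change between lines. We fix

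$$C:=28\cdot384^2,\qquad \epsilon_0:=1/(16C).$$

For $\epsilon\in[0,1]$, the map $\phi_\epsilon(x)=\min(\sqrt x,x/\sqrt\epsilon)$ is increasing and concave in $x$, and nonincreasing in $\epsilon$. It satisfies $x\le\phi_\epsilon(x)\le1$ on $[0,1]$.

## 3 The Decision Process and Accurate Coordination

### 3.1 Capacitated Decision Process

#### External Processes

Product $i$ has an exogenous series of demands, selling prices and costs $(D^i_t,p^i_t,c^i_t)_{t\le T}\in[0,1]^{3T}$. The joint law $\mathbb P$ is independent across products and otherwise arbitrary. The history $H_t$ contains all series through period $t-1$. Product $i$ also has fixed storage and inbound weights $v^i=(w^i,u^i)\in[1,2]^2$.

#### Control Processes and Inventory Evolution

Capacity prices lie in $\Lambda=[0,1]^2$. In period $t$, product $i$ has a nonincreasing, 1-Lipschitz *base-stock curve* $S^i_t:[0,\infty)\to[0,1]$. The curve may depend measurably on that product's own series before $t$. At price $\lambda$, the product orders up to

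$$y^i_t(\lambda):=\max\{I^i_{t-1},\,S^i_t(v^i\cdot\lambda)\}.$$

Orders arrive immediately and unmet demand is lost. Starting from $I^i_0=0$, the posted prices $\lambda_t$ give

$$y^i_t=y^i_t(\lambda_t),\qquad a^i_t=y^i_t-I^i_{t-1},\qquad I^i_t=(y^i_t-D^i_t)_+ .$$

#### Constraints

The per-product usage of the two resources is

$$U_t(\lambda):=\frac1N\sum_i\Big(w^iy^i_t(\lambda),\;u^i\big(y^i_t(\lambda)-I^i_{t-1}\big)\Big).$$

We measure storage at its peak, after arrivals, whereas Eisenach et al. measure it at the end of the period. The capacity curve is $G=(K_t)_{t\le T}$, with $K_t\in[0,2]^2$ in the same units. An *instance* $\mathcal I$ consists of the weights, the base-stock curves and $G$.

#### Reward Function

The reward is $R^i_t=p^i_t\min(D^i_t,y^i_t)-c^i_ta^i_t$. The backtest value and its expectation are

$$\hat V:=\frac1N\sum_i\sum_{t=1}^T\gamma^tR^i_t,\qquad V:=\mathbb E\hat V .$$

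### 3.2 Accurate Coordinators

A coordinator $F$ knows the instance and chooses $\lambda_t$ as a measurable function of $H_t$, and possibly of independent randomness. It is not told $\mathbb P$. The *clearing gap* of a price is

$$\begin{aligned}\mathrm{gap}_t(\lambda)&:=\max_{\mu\in\Lambda}\,(\mu-\lambda)\cdot(U_t(\lambda)-K_t)\\&\;=\sum_{j=1}^2\Big[(1-\lambda^j)\big(U^j_t(\lambda)-K^j_t\big)_++\lambda^j\big(K^j_t-U^j_t(\lambda)\big)_+\Big].\end{aligned}$$

A *clearing price* has gap zero. This means that a resource is overused only if its price is maximal, and underused only if it is free.

**Definition 1.** A coordinator is *$\epsilon$-accurate* if $\mathrm{gap}_t(\lambda_t)\le\epsilon$ in every period and on every history.

**Remark 1 (Imitating a dual search).** A dual search of any horizon is 0-accurate if its first-period price lies in $\Lambda$ and satisfies feasibility and complementary slackness in the current state. The map $U_t$ is 8-Lipschitz and $|U_t-K_t|\le2\sqrt2$, so $\mathrm{gap}_t$ is 15-Lipschitz. A network that always predicts a clearing price to within $\eta$ is therefore $15\eta$-accurate.

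**Lemma 1.** For all $\lambda,\mu\in\Lambda$,

$$\frac1N\sum_i\big(y^i_t(\lambda)-y^i_t(\mu)\big)^2\le-(\lambda-\mu)\cdot\big(U_t(\lambda)-U_t(\mu)\big). \tag{3}$$

If $\mathrm{gap}_t(\lambda)\le\epsilon$ and $\mu$ is a clearing price, both sides are at most $\epsilon$. In particular, all clearing prices induce the same orders.

*Proof.* A nonincreasing 1-Lipschitz function $h$ satisfies $(h(q)-h(q'))^2\le-(q-q')(h(q)-h(q'))$. Apply this to $h=\max\{I^i_{t-1},S^i_t\}$ at $q=v^i\cdot\lambda$ and $q'=v^i\cdot\mu$, and average over $i$. For the second claim, add the inequalities $(\mu-\lambda)\cdot(U_t(\lambda)-K_t)\le\epsilon$ and $(\lambda-\mu)\cdot(U_t(\mu)-K_t)\le0$. ∎

### 3.3 The Regularized Coordinator

Fix $\epsilon\in[0,1]$. Call $\lambda\in\Lambda$ a *regularized price* for a map $U$ in period $t$ if

$$(\mu-\lambda)\cdot\big(U(\lambda)-K_t-\epsilon\lambda\big)\le0\quad\text{for all }\mu\in\Lambda. \tag{4}$$

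Up to a constant vector, $-U_t$ is the gradient of the convex function

$$\lambda\mapsto-\frac1N\sum_i\int_0^{v^i\cdot\lambda}\max\{I^i_{t-1},S^i_t(q)\}\,dq .$$

Thus, for $U_t$ or an expectation of such maps, (4) is the optimality condition of a convex program on $\Lambda$. A solution exists, and we select the one of least norm. The case $\epsilon=0$ shows that clearing prices exist.

The *regularized coordinator* posts this price for $U_t$. It is $\epsilon$-accurate, because (4) bounds its gap by $\epsilon\max_\mu(\mu-\lambda)\cdot\lambda\le\epsilon/2$.

**Lemma 2.** Let $\lambda$ and $\lambda'$ be regularized prices for $U_t$ and another map $U'$, respectively. Put $\eta=|U_t(\lambda')-U'(\lambda')|$. Then

$$\frac1N\sum_i|y^i_t(\lambda)-y^i_t(\lambda')|\le\sqrt2\,\phi_\epsilon(\eta).$$

*Proof.* Let $d=|\lambda-\lambda'|\le\sqrt2$. Test (4) for each price against the other and add:

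$$-(\lambda-\lambda')\cdot\big(U_t(\lambda)-U_t(\lambda')\big)\le\eta d-\epsilon d^2\le\min\{\sqrt2\,\eta,\ \eta^2/(4\epsilon)\}\le2\phi_\epsilon(\eta)^2 .$$

The second term of the minimum is omitted when $\epsilon=0$. Now apply (3) and Cauchy–Schwarz. ∎

**Lemma 3.** Suppose that $z_t\in[0,2]$ for all $t$, and that $z_t\le z_{t-1}+\sqrt2\,\phi_\epsilon(3z_{t-1})$ for $t\ge2$. Then $z_t\le36\,\phi^{t-1}_{\epsilon/36}(z_1)$.

*Proof.* On $[0,2]$ we have $z\le\sqrt2\,\phi_\epsilon(z)$, and concavity gives $\phi_\epsilon(3z)\le3\phi_\epsilon(z)$. Hence $z_t\le6\phi_\epsilon(z_{t-1})$. The claim follows by induction from the identity $6\phi_\epsilon(36x)=36\phi_{\epsilon/36}(x)$. ∎

## 4 Construction of a Hard Instance

Fix $N\ge256$, $T\ge2$, $\epsilon\in[0,\epsilon_0]$ and a starting scale $x_1\in[1/N,1/16]$. The instance depends only on these numbers. Only the exogenous law will depend on the coordinator.

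### 4.1 The Instance

#### Scales

Set $\sigma_1=1$, and for $t\ge2$ define

$$\sigma_t=\sqrt{\max(x_{t-1},C\epsilon)},\qquad x_t=x_{t-1}/\sigma_t=\phi_{C\epsilon}(x_{t-1}),\qquad\theta_t=\sigma_t/8 .$$

For every $t$ we have $x_t\le\sigma_t\le1$ and $C\epsilon\le\sigma_t^2\le\sigma_t$. Consequently

$$\sigma_t^2\le\sigma_{t-1}\qquad(t\ge2). \tag{5}$$

Let $n$ be the first $t\le T$ with $x_t>1/16$, or $n=T$ if there is none. Then $n\ge2$, and

$$x_t\ge4x_{t-1}\quad(2\le t\le n),\qquad x_t\le16x_n\quad(n\le t\le T). \tag{6}$$

#### Group Sizes

The *mass* of a group is its number of products divided by $N$. Let $M$ be the largest power of two not exceeding $N/14$, and put $f=M/N$. Then $M\ge16$ and $1/28<f\le1/14$.

Call a stage $t\in\{2,\dots,n\}$ *early* if $x_{t-1}\le C\epsilon$, and *late* otherwise. The early stages are $2,\dots,r$, with $r=1$ if there are none. They all have the same $\theta_t$. Define

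$$f_t=f\quad(1\le t\le r),\qquad f_t=f\,2^{-\min(t-r-1,\;n-t)}\quad(r<t\le n).$$

Then $f_n=f$ and $f_t\le2f_{t-1}$, and the late masses sum to at most $4f$.

At a late stage, (6) gives $\sigma_t^2=x_{t-1}\ge4^{t-r-1}C\epsilon$. Hence $f_t\sigma_t^2\ge fC\epsilon$ at every stage, which implies

$$\sqrt{\epsilon/f_t}\le\theta_t/48\qquad(2\le t\le n). \tag{7}$$

Each $Nf_t$ is an integer. Indeed, if there is a late stage, then $4^{n-r-1}\le x_{n-1}/x_r\le N/16$, so $2^{n-r-1}\le\sqrt N/4\le M$.

#### Products

A product is *responsive* in a period if its curve is $S(q)=(1-q)_+$. It has *level* $b$ if $S\equiv b$. All unspecified curves, demands, selling prices and costs are zero. The numbers $\tau_1,\dots,\tau_{n-1}\in[0,2f]$ will be chosen later.

| Group | Mass | Weights | Base-stock curve | Demand |
|---|---|---|---|---|
| $A_1$ | $f$ | $(1,1)$ | level 1 in periods 1 and 2 | 0 or 1 in period 1; 1 in period 2 |
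| $A_t$, $2\le t<n$ | $f_t$ | $(1,1+\theta_t)$ | responsive in period $t$; level 1 in period $t+1$ | 1 in period $t+1$ |
| $A_n$ | $f$ | $(1,1+\theta_n)$ | responsive in period $n$ | 0 from period $n$ on |
| $Q$ | $f$ | $(1,1)$ | a subset $Q_t$ of mass $f_t$ is responsive in period $t$, $2\le t\le n$; all are responsive after $n$ | always 1 |
| $W$ | $2f$ | $(1,1)$ | always level 1 | $1-\tau_t/(2f)$ in period $t<n$ |
| $B_1,B_2$ | $2f$ each | $(2,1)$, $(1,2)$ | levels given below | always 1 |

The group $A_t$ is empty at the end of period $t+1$ when $t<n$. We therefore use the same products for $A_t$ and $A_{t+2}$ whenever both stages are early. The total mass is then at most $14f\le1$. Any remaining products are inactive.

Products in $A_n$ have purchase cost 1 in period $n$. Products in $Q$ have selling price 1 in periods $t>n$.

#### Capacity Curve

Take $K_t\equiv(6f,6f)$. We choose the levels of $B_1$ and $B_2$ so that the capacity left for the other groups is

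$$\kappa_t=\big(2f+f_{t-1}+f_t,\;\;2f+f_t(1+\theta_t/2)\big)\qquad(2\le t\le n),$$

and $\kappa_t=(3f,3f)$ in all other periods. To do so, write $K_t-\kappa_t=(\alpha,\beta)\in[2f,4f]^2$. The required levels are $(2\alpha-\beta)/(6f)$ and $(2\beta-\alpha)/(6f)$, and both lie in $[0,1]$.

#### Demand Laws

We use two families of laws $\mathbb P_\rho$, indexed by $\rho\in[1/8,7/8]$.

- In the *random family*, the period-1 demands of $A_1$ are independent Bernoulli$(\rho)$.
- In the *deterministic family*, exactly the first $\lfloor\rho M\rfloor$ of those demands equal 1.

All other data are deterministic and do not depend on $\rho$.

### 4.2 One Stage

Let $k$ be the number of products in $A_1$ with period-1 demand 1. For $2\le t\le n$, let $Y_t$ be the common order of the products in $A_t$ in period $t$. Define

$$X_1=k/N,\qquad X_t=f_t(1+\theta_t)(1-Y_t).$$

Thus $X_t\in[0,2f]$ is the inbound capacity needed to refill $A_t$ to level 1.

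Consider a period $2\le t\le n$. Whatever the prices, $A_{t-1}$ uses $(f_{t-1},X_{t-1})$ and $W$ uses $(2f,\,2f-\tau_{t-1})$. The responsive groups $A_t$ and $Q_t$ start empty and face the residual capacity

$$f_t\,\big(1,\;1+\theta_t/2-e_t\big),\qquad e_t:=\frac{X_{t-1}-\tau_{t-1}}{f_t}.$$

We call $e_t$ the *shortage*.

**Lemma 4.** Let $Y^*_t$ be the order of $A_t$ at a clearing price. If $e_t\le0$, then $Y_t^*=1/2$. If $e_t\ge0$, then $Y^*_t\le1/2-\min(e_t/\theta_t,\ \theta_t/6)$. Under any $\epsilon$-accurate coordinator,

$$e_t\le0\ \Rightarrow\ Y_t\ge\frac12-\frac{\theta_t}{48},\qquad\quad e_t\ge\frac{\theta_t^2}6\ \Rightarrow\ Y_t\le\frac12-\frac{7\theta_t}{48}. \tag{8}$$

*Proof.* Drop the subscript $t$. If $e\le0$, the price $(1/2,0)$ makes both groups order $1/2$. It fills storage and respects the inbound limit, so it clears.

Now let $e\ge0$, and let $\lambda$ be a clearing price. The bound is immediate if $Y^*=0$. Otherwise $Y^*=1-\lambda^1-(1+\theta)\lambda^2>0$, and $Q_t$ orders $Z=1-\lambda^1-\lambda^2$. Both prices are below 1, so both constraints hold:

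$$Y^*+Z\le1,\qquad(1+\theta)Y^*+Z\le1+\theta/2-e .$$

If $Y^*+Z=1$, the second constraint gives $Y^*\le1/2-e/\theta$. If $Y^*+Z<1$, then $\lambda^1=0$, and so

$$1-Y^*=(1+\theta)(1-Z)>(1+\theta)Y^*.$$

Hence $Y^*<1/(2+\theta)\le1/2-\theta/6$.

Finally, Lemma 1 gives $f_t(Y_t-Y^*_t)^2\le\epsilon$. By (7), $|Y_t-Y_t^*|\le\theta_t/48$, which proves (8). ∎

### 4.3 Chaining the Stages

Lemma 4 does not control how an approximate coordinator reacts to changes in the shortage smaller than $\theta_t^2/6$. We handle those scales by locating a range in which it reacts sharply.

**Definition 2.** Within either family, a random variable $X$ is *$(\ell,g)$-separated* if there are parameters $\rho<\rho'\le\rho+\ell$ and a threshold $b$ such that

$$\mathbb P_\rho(X\le b)\ge\tfrac12,\qquad\mathbb P_{\rho'}(X\ge b+g)\ge\tfrac12 .$$

The probabilities include the coordinator's randomness.

**Lemma 5.** If $X$ is $(\ell,g)$-separated, then it is $(\ell/z,\ g/(2z))$-separated for every real $z\ge1$.

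*Proof.* Let $m=\lceil z\rceil\le2z$. Divide $[\rho,\rho']$ at equally spaced points $\rho_0,\dots,\rho_m$. Put $b_0=b$ and $b_m=b+g$, and for $0<j<m$ let $b_j$ be a median of $X$ under $\mathbb P_{\rho_j}$. Some $j$ satisfies $b_{j+1}-b_j\ge g/m$. The parameters $\rho_j,\rho_{j+1}$ and the threshold $b_j$ prove the claim. ∎

Write $\Gamma_n=\sum_{t=n}^T\gamma^t$.

**Lemma 6.** Fix either family and any $\epsilon$-accurate coordinator. The numbers $\tau_1,\dots,\tau_{n-1}$ can be chosen so that

1. $X_t$ is $(x_1\sigma_t/x_t,\ f_t\sigma_t/64)$-separated for every $t\le n$;
2. $\hat V$ is $(x_1\sigma_n/x_n,\ f\sigma_n\Gamma_n/96)$-separated.

*Proof.* The variable $X_1$ does not depend on any $\tau_s$. For $t\ge2$, the variable $X_t$ is determined by $\lambda_t$, which is posted before period-$t$ demand is seen. So the law of $X_t$ does not depend on $\tau_t,\tau_{t+1},\dots$, and we may choose these numbers in order.

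For $\rho\in\{1/8,7/8\}$, both families have $\mathbb E_\rho X_1=\rho f$. Markov's inequality, applied to $X_1$ and to $f-X_1$, gives

$$\mathbb P_{1/8}(X_1\le f/4)\ge\tfrac12,\qquad\mathbb P_{7/8}(X_1\ge3f/4)\ge\tfrac12 .$$

This proves the first claim for $t=1$.

Suppose it holds for $t-1$. Apply Lemma 5 with $z=\sigma_{t-1}/\sigma_t^2$, which is at least 1 by (5). We obtain parameters $\rho<\rho'$ at distance at most

$$x_1\sigma_t^2/x_{t-1}=x_1\sigma_t/x_t,$$

which separate $X_{t-1}$ by

$$f_{t-1}\sigma_t^2/128\ \ge\ f_t\sigma_t^2/256\ \ge\ f_t\theta_t^2/6 .$$

Let $\tau_{t-1}$ be the corresponding threshold. It lies in $[0,2f]$, because $X_{t-1}$ does and both events in Definition 2 have positive probability. With this choice,

$$\mathbb P_\rho(e_t\le0)\ge\tfrac12,\qquad\mathbb P_{\rho'}(e_t\ge\theta_t^2/6)\ge\tfrac12. \tag{9}$$

By (8), the same parameters separate $X_t$ by $f_t(1+\theta_t)\theta_t/8\ge f_t\sigma_t/64$. This completes the induction.

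For the second claim, consider a period $t>n$. The group $A_n$ still holds $Y_n$ units per product, which leaves storage $f(1-Y_n)$ for $Q$. Inbound capacity is slack, so the price $(Y_n,0)$ clears. By Lemma 1 and (7), the actual order $Z_t$ of $Q$ satisfies $|Z_t-(1-Y_n)|\le\theta_n/48$. The total reward is

$$\hat V=f\Big(-\gamma^nY_n+\sum_{t>n}\gamma^tZ_t\Big). \tag{10}$$

Hence $\hat V$ is within $f\Gamma_n\theta_n/48$ of $f\sum_{t>n}\gamma^t-f\Gamma_nY_n$. By (8) and (9) at $t=n$, it is separated by

$$f\Gamma_n(\theta_n/8-\theta_n/24)=f\sigma_n\Gamma_n/96. \qquad ∎$$

## 5 Learnability Results

Throughout this section, $N\ge256$, $T\ge2$, $0\le\epsilon\le\epsilon_0$ and $1/2\le\gamma\le1$. Instances and coordinators are as in Section 3.

### 5.1 Single-Product Robustness

For a deterministic coordinator $F$, let $c_a(F)$ be the supremum of $\sum_i|a^i_t-a'^i_t|$ over all periods and all pairs of data sets that differ in one product's series. Define

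$$\mathcal C(\epsilon):=\sup_{\mathcal I}\ \inf_F\ c_a(F),$$

where $F$ ranges over the deterministic $\epsilon$-accurate coordinators for $\mathcal I$.

**Theorem 1.** We have

$$cN\,\phi_{C\epsilon}^{T-1}(1/N)\ \le\ \mathcal C(\epsilon)\ \le\ 72N\,\phi_{\epsilon/36}^{T-1}(1/N).$$

The lower bound holds on an instance with a constant capacity curve. The regularized coordinator achieves the upper bound on every instance.

*Proof. Lower bound.* Use the instance of Section 4 with $x_1=1/N$, and the deterministic family. Apply Lemma 6, and then Lemma 5 with $z=\sigma_n/x_n\ge1$. This shows that $X_n$ is $(1/N,\ fx_n/128)$-separated.

The two values of $\lfloor\rho M\rfloor$ differ by at most one, so the two data sets differ in at most one product. Both runs are deterministic and $1+\theta_n\le2$, so $|Y_n-Y_n'|\ge x_n/256$. The group $A_n$ contains $M$ products. By (6),

$$c_a(F)\ge Mx_n/256\ge cNx_T .$$

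*Upper bound.* Run the regularized coordinator on two data sets that differ in product $j$, and put

$$z_t=\frac1N\Big(1+\sum_{i\ne j}|y^i_t-y'^i_t|\Big).$$

Then $z_1=1/N$. Each product $i\ne j$ has the same curves and demands in both runs, so $|I^i_{t-1}-I'^i_{t-1}|\le|y^i_{t-1}-y'^i_{t-1}|$.

At a fixed price, such a product's order-up-to level and order are both 1-Lipschitz in its inventory. For product $j$, each differs by at most 1 between the runs. Therefore

$$|U_t(\lambda_t')-U'_t(\lambda_t')|\le2\sqrt2\,z_{t-1}\le3z_{t-1}.$$

Compare the two runs through $y^i_t(\lambda'_t)$. Lemma 2 gives $z_t\le z_{t-1}+\sqrt2\,\phi_\epsilon(3z_{t-1})$. The first-period orders agree, and later orders satisfy $\sum_i|a^i_t-a'^i_t|\le N(z_t+z_{t-1})$. Lemma 3 finishes the proof. ∎

### 5.2 Backtest Error

A large $c_a$ could be caused by rare histories that have no effect on the backtest. The next theorem shows that the same amplification occurs with constant probability. Define

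$$\mathcal E(\epsilon):=\sup_{\mathcal I}\ \inf_F\ \sup_{\mathbb P}\ \mathbb E|\hat V-V|,$$

where $F$ now ranges over all $\epsilon$-accurate coordinators, including randomized ones.

**Theorem 2.** With $\Psi$ as in (2),

$$c\,\Psi(C\epsilon)\ \le\ \mathcal E(\epsilon)\ \le\ 217\,\Psi(\epsilon/36).$$

The regularized coordinator achieves the upper bound. The lower bound holds in the following stronger form. There is an instance with a constant capacity curve such that, for every $\epsilon$-accurate coordinator, some product law satisfies

$$\inf_{v\in\mathbb R}\mathbb E|\hat V-v|\ge c\,\Psi(C\epsilon).$$

The stronger form means that even full knowledge of the law does not allow a better forecast of the reward of a fresh run.

*Proof. Lower bound.* Use the instance of Section 4 with $x_1=N^{-1/2}$, and the random family. Apply Lemma 6, and then Lemma 5 with $z=4\sigma_n/x_n$. This shows that $\hat V$ is $(x_1/4,\ g)$-separated, where $g=fx_n\Gamma_n/768$. Let $\rho,\rho'$ be the parameters and $b$ the threshold.

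On $[1/8,7/8]$, the relative entropy between two Bernoulli laws is at most $(64/7)(\rho-\rho')^2$. Pinsker's inequality gives

$$\mathrm{TV}(\mathbb P_\rho,\mathbb P_{\rho'})^2\le\frac M2\cdot\frac{64}7\cdot\frac1{16N}\le\frac1{49}. \tag{11}$$

Under $\mathbb P_\rho$, each of the events $\{\hat V\le b\}$ and $\{\hat V\ge b+g\}$ therefore has probability at least $1/4$. For every $v$,

$$\mathbb E_\rho|\hat V-v|\ge\tfrac14\big[(v-b)_++(b+g-v)_+\big]\ge g/4 .$$

It remains to compare $g$ with $\Psi(C\epsilon)=\sum_t\gamma^tx_t$. By (6) and $\gamma\ge1/2$, the terms of this sum at least double up to $t=n$. Using (6) again for $t\ge n$,

$$\Psi(C\epsilon)\le\gamma^nx_n+16x_n\Gamma_n\le17x_n\Gamma_n. \tag{12}$$

*Upper bound.* Fix an instance and a product law. We build a reference run on the same data, with deterministic prices $\lambda^\circ_t$. Given its earlier prices, let $U^\circ_t$ be its usage map, and let $\lambda_t^\circ$ be the selected regularized price for $\mathbb EU_t^\circ$.

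Products are independent in the reference run, and each uses an amount in $[0,2]$ of each resource. Thus

$$\mathbb E\big|U^\circ_t(\lambda^\circ_t)-\mathbb EU^\circ_t(\lambda^\circ_t)\big|\le\sqrt{2/N}.$$

Compare this run with that of the regularized coordinator, and put

$$z_t=N^{-1/2}+\frac1N\sum_i\mathbb E|y^i_t-y^{\circ i}_t| .$$

The first usage map is deterministic, so the runs agree in period 1 and $z_1=N^{-1/2}$. For $t\ge2$, the Lipschitz dependence on inventory used in Theorem 1 gives

$$\mathbb E\big|U_t(\lambda_t^\circ)-\mathbb EU^\circ_t(\lambda_t^\circ)\big|\le3(z_{t-1}-N^{-1/2})+\sqrt{2/N}\le3z_{t-1}.$$

Lemma 2 with $U'=\mathbb EU_t^\circ$, followed by Jensen's inequality, yields $z_t\le z_{t-1}+\sqrt2\,\phi_\epsilon(3z_{t-1})$. By Lemma 3, $z_t\le36\,\phi^{t-1}_{\epsilon/36}(N^{-1/2})$.

The first-period rewards agree, and later rewards satisfy

$$|R^i_t-R^{\circ i}_t|\le2|y^i_t-y^{\circ i}_t|+|y^i_{t-1}-y^{\circ i}_{t-1}|.$$

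Hence $\mathbb E|\hat V-\hat V^\circ|\le108\,\Psi(\epsilon/36)$. The reference rewards are independent across products and lie in $[-1,1]$, so

$$\mathbb E|\hat V^\circ-\mathbb E\hat V^\circ|\le\sum_t\gamma^tN^{-1/2}\le\Psi(\epsilon/36).$$

The result follows from $\mathbb E|\hat V-V|\le2\,\mathbb E|\hat V-\hat V^\circ|+\mathbb E|\hat V^\circ-\mathbb E\hat V^\circ|$. ∎

**Corollary 1.**

1. If $\epsilon>0$ and $N\ge(C\epsilon)^{-T/2}$, then
$$c\,(C\epsilon)^{-(T-1)/2}\le\mathcal C(\epsilon)\le72\,(36/\epsilon)^{(T-1)/2}.$$
Under exact clearing, $\mathcal C(0)=\Theta(N^{1-2^{1-T}})$.
2. If $\epsilon\le1/(C\sqrt N)$, then $\mathcal E(\epsilon)=\Theta\big(\sum_t\gamma^tN^{-2^{-t}}\big)$. For fixed $\gamma<1$ and $T\ge\log_2\log N$, this has order $(\log N)^{-\log_2(1/\gamma)}$.
3. Let $\gamma=1$ and $m=\lfloor T/4\rfloor\ge1$. Then $\mathcal E(\epsilon)/T\ge c$ whenever $N\le\min\{e^{2^m},(C\epsilon)^{-m}\}$. Conversely,
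$$\mathcal E(\epsilon)/T\le217\min\big\{N^{-2^{-T}},\ (36/\epsilon)^{(T-1)/2}N^{-1/2}\big\}.$$
Terms containing $1/\epsilon$ are read as infinite when $\epsilon=0$.

*Proof.* The map $\phi_\epsilon$ equals $x/\sqrt\epsilon$ for $x\le\epsilon$ and $\sqrt x$ for $x\ge\epsilon$, and it never exceeds either expression. This gives part 1, the first claim of part 2, and the upper bound in part 3.

For the discounted rate, put $t_0=\log_2\log N$. The sum equals $\gamma^{t_0}\sum_t\gamma^{t-t_0}\exp(-2^{t_0-t})$. The last sum is bounded above by a constant depending only on $\gamma$, and below by its term at $t=\lfloor t_0\rfloor$.

For the lower bound in part 3, let $L_t=-\log\phi^{t-1}_{C\epsilon}(N^{-1/2})\ge0$. Each step either halves $L_t$ or subtracts $\frac12\log(1/(C\epsilon))$. Since $N\le(C\epsilon)^{-m}$, at most $m$ steps are of the second kind. The first $2m$ steps therefore contain at least $m$ halvings. As $L_1\le2^m$, we get $L_t\le1$ for all $t>2m$, and so $\Psi(C\epsilon)\ge T/(2e)$. ∎

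### 5.3 Other Estimators

Theorem 2 leaves open whether a procedure other than replay could estimate the mean $V$ more accurately. Under exact clearing, none can improve the worst-case rate.

**Theorem 3.** There are an instance with a constant capacity curve and two product laws $\mathbb P_+,\mathbb P_-$ with the following property. For every 0-accurate coordinator, and every estimator $\tilde V$ based on one draw of all $N$ exogenous series,

$$\max_\pm\ \mathbb E_\pm|\tilde V-V_\pm|\ \ge\ c\sum_{t=1}^T\gamma^tN^{-2^{-t}},$$

where $V_\pm$ is the expected reward under $\mathbb P_\pm$.

*Proof.* Use the instance of Section 4 with $\epsilon=0$ and $x_1=N^{-1/2}$, so that $\sigma_t=x_t$ for $t\ge2$. Choose $\tau_1=f/2$, and $\tau_t=f_t(1+\theta_t)/2$ for $2\le t<n$. For those $t$,

$$X_t-\tau_t=f_t(1+\theta_t)(1/2-Y_t).$$

By Lemma 1, all 0-accurate coordinators induce the same orders. Hence $\zeta(k):=1/2-Y_n$ is a function of $k$ alone. By (10), $\hat V$ equals a constant plus $f\Gamma_n\zeta(k)$. Lemma 4 shows that $\zeta\ge0$, and that $\zeta(k)=0$ when $k\le M/2$.

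Let $E=\{2k-M\ge\sqrt M/2\}$. On $E$,

$$X_1-\tau_1\ge f/(4\sqrt M)\ge f_2\theta_2^2/6,$$

so $e_2\ge\theta_2^2/6$. If $e_t\ge\theta_t^2/6$ and $t<n$, then Lemma 4 and (5) give

$$X_t-\tau_t\ge f_t\theta_t/6\ge f_{t+1}\theta_{t+1}^2/6 .$$

By induction, $\zeta\ge\theta_n/6=x_n/48$ on $E$.

Let $\mathbb P_\pm$ be the laws of the random family with $\rho_\pm=1/2\pm1/(8\sqrt N)$. Their likelihood ratio is $(\rho_+/\rho_-)^{2k-M}$, and $\log(\rho_+/\rho_-)\ge1/(2\sqrt N)$. The ratio is therefore at least 1 wherever $\zeta>0$, and at least $e^{\sqrt f/4}$ on $E$.

Under $\rho=1/2$, the variable $2k-M$ is symmetric, with second moment $M$ and fourth moment at most $3M^2$. The Paley–Zygmund inequality and monotonicity in $\rho$ give $\mathbb P_+(E)\ge\mathbb P_{1/2}(E)\ge3/32$. Thus

$$V_+-V_-\ge f\Gamma_n\cdot\frac{x_n}{48}\cdot\frac3{32}\big(1-e^{-\sqrt f/4}\big)\ge c\,x_n\Gamma_n .$$

By (11), $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/7$. As in Le Cam's two-point method, integrate the triangle inequality against $\min(d\mathbb P_+,d\mathbb P_-)$ to obtain

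$$\mathbb E_+|\tilde V-V_+|+\mathbb E_-|\tilde V-V_-|\ge\tfrac67(V_+-V_-).$$

Inequality (12) completes the proof. ∎

## 6 Conclusion and Discussion

With two shared resources, the accuracy of a coordinator limits how well it can be backtested. In the worst case, a tolerance $\epsilon$ costs a factor of order $\epsilon^{-1/2}$ per period until a perturbation reaches size $\epsilon$. After that, each period takes a square root. No choice of accurate coordinator avoids this, and quadratic regularization matches it. A guarantee that is polynomial in $T$ for accurate coordinators therefore needs further assumptions on the products or the demand law, or a weaker notion of evaluation.

The results have limits. The hard instance uses nearly parallel resource weights and time-varying base-stock curves, and the constant $C$ is large. We make no claim about the reliability of any particular empirical backtest. Accuracy is required on every history, which is stronger than meeting capacity in expectation under one known law. The upper bounds cover only the policies of Section 3, and Theorem 3 covers only exact clearing.

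The experiments of Eisenach et al. use one resource, but their coordinator also announces future prices. It remains open whether those prices can play the role of our second resource.

## A A Single Shared Resource

Suppose that only one resource is constrained. The other price is fixed at zero and its term is dropped from the gap. The following argument is in the spirit of Crandall and Tartar (1980).

**Proposition 1.** In the model of Section 3 with one constrained resource, every deterministic 0-accurate coordinator has $c_a\le8T$.

*Proof.* Compare two runs whose data differ in product $j$. Let $\omega^i\in[1,2]$ be the weights of the constrained resource. All sums below are over $i\ne j$. For a vector $d$, define

$$\Phi(d)=\max\Big\{\sum\omega^id^i_+,\ \sum\omega^id^i_-\Big\}.$$

Put $d=I_{t-1}-I'_{t-1}$ and $z=y_t-y'_t$. We claim that $\Phi(z)\le\Phi(d)+2$.

If the two prices agree, each $z^i$ lies between $0$ and $d^i$, and the claim holds. Otherwise, by symmetry, assume $\lambda_t>\lambda'_t$. Then $z^i\le d^i_+$, so $\sum\omega^iz^i_+\le\sum\omega^id^i_+$.

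Since $\lambda_t>0$ and $\lambda'_t<1$, the first run uses at least the capacity and the second uses at most the capacity. Product $j$ accounts for a difference of at most 2 in total usage. Hence $\sum\omega^iz^i\ge-2$ if the resource is storage, and $\sum\omega^iz^i\ge\sum\omega^id^i-2$ if it is inbound capacity. In both cases,

$$\sum\omega^iz^i_-=\sum\omega^iz^i_+-\sum\omega^iz^i\le\Phi(d)+2,$$

which proves the claim.

Serving a common demand moves each coordinate of $z$ toward zero, so it does not increase $\Phi$. The first-period orders agree, and therefore $\Phi(y_t-y'_t)\le2(t-1)$. Finally, $\sum|d^i|\le2\Phi(d)$ for every $d$. Including product $j$, the orders in period $t$ differ by at most $1+8(t-1)\le8T$ in $\ell_1$. ∎
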